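\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\inl}{\operatorname{in}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Net}{\textsc{Net}}

\title{Dimension-free Coreset Strategies for\\ Robust Matroid and Knapsack Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points of a metric space, the \emph{Robust Matroid Center} (RMC) and \emph{Robust Knapsack Center} (RKC) problems ask for centers that obey a matroid or a knapsack constraint and cover all but $z$ points with the least possible radius. The known $(3+\epsilon)$-approximate MapReduce and Streaming algorithms use coresets whose size is exponential in the doubling dimension of the input. In this paper we obtain the same ratio in \emph{every} metric space, in polynomial time and without discarding extra points. Let $k$ be the rank of the matroid or, for RKC, a given bound on the size of some optimal solution. For fixed $\epsilon$, we solve both problems by a randomized 2-pass algorithm with working memory $O(z)+\poly(k,\log n)$. The dependence on $z$ is optimal for any constant number of passes. We also give a deterministic 2-pass algorithm with memory $O(k^2(z+1))$, a 4-round MapReduce algorithm, and a deterministic sequential $3$-approximation with running time $O(nk(z+1)+\poly(k,z))$. Finally, we prove that if RKC comes with no bound on the solution size, then a constant number of passes is incompatible with memory polynomial in that size and in $\log n$, even on the line.
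\end{abstract}

\section{Introduction}
A common way to summarize a dataset is to select a few of its points, the \emph{centers}, so that every point has a center nearby. In the $k$-center problem, $k$ centers are selected and the largest distance from a point to the centers is minimized. Applications often restrict the selection further. Quotas on categories of points are modelled by a matroid constraint, and opening costs by a knapsack constraint. Moreover, a single erroneous point can determine a maximum, so it is customary to let a solution ignore $z$ points. These requirements lead to the Robust Matroid Center (RMC) and Robust Knapsack Center (RKC) problems \cite{CLLW}.

On massive inputs such problems are solved by extracting a small \emph{coreset} and running an expensive algorithm on it. The accurate coresets known for RMC and RKC move every point by at most an $\epsilon$ fraction of the optimal radius. In high dimension, this may leave nothing to compress. Our objective is to reach the same accuracy with no assumption on the metric.

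\subsection{Previous work}
Polynomial-time $3$-approximations are known for RMC \cite{HPST,CN} and RKC \cite{CN}. For RMC a better ratio is NP-hard, since the problem includes robust $k$-center with forbidden centers \cite{CKMN}.

The closest work to ours is by Pietracaprina, Pucci and Sold\`a \cite{PPS} (see \cite{CPPS} for a later treatment of RMC). For inputs of doubling dimension $D$ they obtain ratio $3+\epsilon$ from coresets of size $O(k(k+z)(c/\epsilon)^D)$ for RMC and $O((k+z)(c/\epsilon)^D)$ for RKC, where $c$ is a constant. Their RMC algorithm takes one pass or two rounds. Their RKC algorithm, for which $k$ is the unknown size of a smallest optimal solution, takes $O(\log(k+z)+D\log(1/\epsilon))$ passes or rounds, or constantly many at the price of a factor $n^{\Omega(1)}$ in memory. They ask whether one pass, or two rounds, can suffice for RKC.

In general metrics, Kale \cite{Kale} gives one-pass polynomial-time algorithms with ratio $51+\epsilon$, which becomes $15+\epsilon$ with exhaustive search. He also obtains ratio $3+\epsilon$ in two passes for matroid center \emph{without} outliers. Partition matroids without outliers are studied further in \cite{CKR,GLJC}. For unconstrained robust $k$-center and fixed $\epsilon$, one pass and $O(kz)$ memory give ratio $4+\epsilon$ \cite{MK}. In doubling metrics that problem has streaming coresets of size $O(k/\epsilon^D+z)$ \cite{BBM}.

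\subsection{Our contribution}
We remove the doubling dimension from the results of \cite{PPS}. Let $k$ be the rank of the matroid in RMC, and a given upper bound on the size of some optimal solution in RKC. Put $\nu=k$ for RMC and $\nu=1$ for RKC, and let
\begin{equation}\label{eq:s}
s=\min\bigl\{\nu k(z+1),\; z+(k\log(n/\epsilon))^{O(1)}\bigr\},\qquad J=O(\epsilon^{-1}\log(2/\epsilon)).
\end{equation}
For both problems, in any metric and in polynomial time, we compute a $(3+\epsilon)$-approximation in two passes with working memory $O(Js)$ (Theorem~\ref{thm:str}), and in four MapReduce rounds with local memory $O(\sqrt{nJs})$ (Theorem~\ref{thm:mr}). Sequentially, we obtain ratio exactly $3$ in time linear in $n$ (Theorem~\ref{thm:seq}).

For fixed $\epsilon$, the coefficient of $z$ in the streaming memory thus drops from $k(c/\epsilon)^D$ for RMC, and $(c/\epsilon)^D$ for RKC, to a constant. This is optimal (Proposition~\ref{prop:z}), and for RMC with large $z$ it improves on the bound of \cite{PPS} even on the line. For RKC, the number of passes and rounds becomes an absolute constant.

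These gains have costs. For RMC we use one more pass and two more rounds than \cite{PPS}. The MapReduce algorithm and the second bound in \eqref{eq:s} are randomized. The polynomial in that bound is $k^{53}\log^3(n/\epsilon)$, which we have not tried to optimize, so the first bound is the relevant one for moderate $z$. For RKC we need $k$ as input; the size of a largest feasible set, used in \cite{Kale}, is always a valid choice. Some such input is necessary: without it, memory polynomial in the optimal solution size and in $\log n$ forces $\Omega(\log\log n)$ passes (Theorem~\ref{thm:lb}). In this sense the streaming question of \cite{PPS} has a negative answer.

Two ideas give the additive bound. The first concerns the outliers that an optimal solution would cover if its radius were tripled. If they are few, random pivots avoid them and compress the input without error. If they are many, one well-chosen center covers enough of them to pay for the error of a small sample. The second idea avoids storing a matroid basis near each retained point. We show that $O(z/k)$ bases are enough, because a center that they miss can be traded for one that covers equally many outliers.

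The paper proceeds as follows. Section~\ref{sec:prelim} sets up the problems and the procedure that we run on the coresets. Sections~\ref{sec:det} and~\ref{sec:rand} present a deterministic and a randomized coreset construction. Section~\ref{sec:big} contains the MapReduce and Streaming algorithms and the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions of the problems}
Let $V$ be a set of $n\ge2$ points with distance function $d$, where distinct points may be at distance zero, and let $0\le z<n$. We write $B(x,r)=\{f\in V:d(x,f)\le r\}$ and $d(x,S)=\min_{f\in S}d(x,f)$, with $d(x,\emptyset)=\infty$.

\begin{definition}
In RMC, a set $S\subseteq V$ is \emph{feasible} if it is independent in a given matroid of rank $k\geq 1$ on $V$. In RKC, points have weights in $[0,1]$, and $S$ is feasible if its weight is at most $1$. The \emph{cost} of $S$ is the least $r$ such that at most $z$ points are farther than $r$ from $S$. Both problems ask for a feasible set of minimum cost, and this cost is denoted by $r^*$. In RKC we are also given $k\le n$ such that some optimal solution has at most $k$ points.
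\end{definition}

Distances and independence are accessed through unit-time oracles on the points in memory. A memory word holds a point, a distance, a weight, or an $O(\log n)$-bit integer.

It is convenient to distinguish the points to be covered from the candidate centers. The former will be a sequence $C$ of $n$ \emph{clients}, which is $V$ itself or a slightly displaced copy of $V$. A radius $r$ is \emph{good} if some feasible $S^*$ with $|S^*|\le k$ has cost at most $r$ on $C$. In that case we fix such an $S^*$. Clients within $r$ of $S^*$ are \emph{inliers}, and the at most $z$ others are \emph{outliers}. Assigning each inlier to a center within $r$ yields at most $k$ \emph{clusters}. A set of clients is \emph{separated} if its pairwise distances exceed $2r$. A separated set has at most one client in each cluster.

\subsection{Representatives}
For matroid terminology and algorithms we refer to \cite{Sch}. A set $T$ \emph{represents} a point $o$ if $T$ spans $o$ (RMC), or if $T$ has a point no heavier than $o$ (RKC). For $\Phi\subseteq V$, let $\rep(\Phi)$ be a maximal independent subset of $\Phi$ (RMC), or a lightest point of $\Phi$, if any (RKC). This set has size at most $\nu$, represents every point of $\Phi$, and is found greedily in one scan. Representatives of balls were used in the same way in \cite{Kale}.

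\begin{lemma}\label{lem:exch}
If $S$ is feasible and $T$ represents $o\in S$, then $S-o+f$ is feasible for some $f\in T$.
\end{lemma}
\begin{proof}
This is clear for RKC. For RMC, if $S-o$ spanned all of $T$, it would span $o$. So some $f\in T$ is outside the span of $S-o$.
\end{proof}

\subsection{Extracting a solution from a coreset}
Fix $r\geq 0$. A \emph{coreset} consists of a separated set $Q$ of clients, called \emph{pivots}; a set $L$ of clients farther than $2r$ from $Q$; an integer budget $b\geq 0$; multiplicities $m_w\in\{1,\dots,b+1\}$ for $w\in Q\cup L$; and a set $T\subseteq V$ of candidate centers. We write $m(\cdot)$ for total multiplicity.

A point $o\in V$ is \emph{safe} if $T\cap B(w,r)$ represents $o$ for every $w\in Q\cup L$ within $r$ of $o$. Points of $T$ are safe. If $T$ contains $\rep(B(w,r))$ for all $w\in Q\cup L$, then all points are safe. A \emph{witness} is a feasible set $S'$ of safe points, together with a set $S_0\subseteq S'\cap T$ of size at most one (empty unless specified), such that
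\[
m(\{q\in Q:d(q,S')>r\})+m(\{v\in L:d(v,S')>r,\ d(v,S_0)>3r\})\le b.
\]
A witness need not be contained in $T$, so we cannot use the known $3$-approximations as black boxes. The next proof uses the partitioning step and the cuts of Chakrabarty and Negahbani \cite{CN}. To keep the memory linear, we replace their ellipsoid method by the perceptron rule \cite{Nov}.

\begin{lemma}\label{lem:solve}
There is a deterministic procedure \Solve{} that either fails or returns a feasible $S\subseteq T$ with
\begin{equation}\label{eq:out}
m(\{q\in Q:d(q,S)>r\})+m(\{v\in L:d(v,S)>3r\})\le b.
\end{equation}
It does not fail if a witness exists. Its time is polynomial, and its memory linear, in $|Q|+|L|+|T|+b$. For RKC, with $O(k(b+1))$ further memory, the same holds when both $S$ and the witness are required to have at most $k$ points.
\end{lemma}
\begin{proof}
We try every feasible $S_0\subseteq T$ with $|S_0|\le1$. Let $W$ consist of the pivots farther than $r$ from $S_0$ and the clients of $L$ farther than $3r$ from $S_0$. View $m$ as a vector indexed by $W$. Starting from $x=0\in\mathbb Z^W$, repeat the following step at most $4\|m\|_1^2|W|+1$ times.

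Scan $W$ by nonincreasing $x_w$. A client that is not yet captured joins a set $H$ and captures all uncaptured clients within $2r$, itself included. Let $y_w$ be the total multiplicity captured by $w$, which is zero outside $H$. Then $\|y\|_1=\|m\|_1$ and, by the scanning order, $y\cdot x\ge m\cdot x$. The balls $B(w,r)$, $w\in H$, are disjoint and avoid $S_0$. Call $H'\subseteq H$ \emph{attainable} if adding to $S_0$ one point of $T\cap B(w,r)$ for each $w\in H'$ can give a feasible set $S$. If some attainable $H'$ has $y(H\setminus H')\le b$, return the corresponding $S$. Otherwise set $x\leftarrow x+m-y$.

For RMC, the test is a weighted intersection of a partition matroid with the input matroid contracted by $S_0$. It takes linear memory when the arcs of the exchange graph are queried on demand. For RKC, a dynamic program over $H$ stores the least weight for each value $0,\dots,b$ of $y(H\setminus H')$ and, if required, for each cardinality up to $k$. The set $S$ is recovered by fixing the choices one at a time and running the program again.

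A client captured by a member of $H'$ is within $3r$ of $S$. A pivot can be captured only by itself, and if it is in $H'$ it is within $r$ of $S$. Hence any output satisfies \eqref{eq:out}.

Now let $(S',S_0)$ be a witness, and let $u\in\{0,1\}^W$ indicate the clients farther than $r$ from $S'$, so that $m\cdot u\le b$. In every step the set $\{w\in H:u_w=0\}$ is attainable. Indeed, each of its balls contains a safe point of $S'$, which Lemma~\ref{lem:exch} exchanges for a point of $T$ in the same ball without affecting the other balls or $S_0$. An unsuccessful step therefore has $y\cdot u\ge b+1$, and it decreases $x\cdot u$ by at least $1$. It increases $\|x\|_2^2$ by $2x\cdot(m-y)+\|m-y\|_2^2\le4\|m\|_1^2$. After $j$ unsuccessful steps,
$j\le|x\cdot u|\le2\|m\|_1\sqrt{j|W|}$, that is, $j\le4\|m\|_1^2|W|$. So some step succeeds.
\end{proof}

Call a coreset \emph{exact} if $b=z$, the set $L$ consists of all clients farther than $2r$ from $Q$, each with multiplicity $1$, and the other clients can be assigned to pivots within $2r$ so that each pivot $q$ has $m_q=z+1$ or receives at most $m_q$ clients. By \eqref{eq:out}, \emph{a solution returned on an exact coreset has cost at most $3r$ on $C$}.

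\begin{corollary}\label{cor:off}
Let $P$ be a set of clients of total multiplicity $n$, and let $T\subseteq V$ have a nonempty feasible subset. In polynomial time and $O(|P|+|T|+z)$ memory we can find a value $\hat r$, at most the least cost on $P$ of a feasible subset of $T$, and a feasible subset of $T$ of cost at most $3\hat r$ on $P$.
\end{corollary}
\begin{proof}
Truncate the multiplicities at $z+1$. Run \Solve{} with $Q=\emptyset$, $L=P$ and $b=z$ for every radius $d(w,f)$ with $w\in P$ and $f\in T$, and take the least successful radius.
\end{proof}

\section{Deterministic coreset-based strategy}\label{sec:det}
The difficulty in choosing pivots is that an outlier pivot may stand for many inliers. In this section we compute $z+1$ disjoint \emph{layers} of pivots, so that one layer has no outlier. This is the peeling technique of Agarwal, Har-Peled and Yu \cite{AHY}.

For a given $r$, scan $C$ and put each client in the first of the layers $Q^1,\dots,Q^{z+1}$ that remains separated, discarding the client if there is none. Give up if the union $W$ of the layers exceeds $k(z+1)+z$ clients. Then scan $V$ to compute $T=\bigcup_{w\in W}\rep(B(w,r))$. For each $i$, run \Solve{} with budget $z$, the pivots $Q^i$ with multiplicity $z+1$, and the clients of $W$ farther than $2r$ from $Q^i$ with multiplicity $1$.

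\begin{lemma}\label{lem:det}
This algorithm uses $O(\nu k(z+1))$ memory. Any solution it returns has cost at most $3r$ on $C$, and it returns one if $r$ is good.
\end{lemma}
\begin{proof}
The memory bound follows from $|T|\le\nu|W|$. A discarded client is within $2r$ of every layer, so all the coresets are exact. If $r$ is good, each layer has at most $k$ inliers, so the algorithm does not give up. Some layer has no outlier, and $S^*$ is a witness for its coreset.
\end{proof}

In the sequential setting, the layers can be built for all radii at once.

\begin{theorem}\label{thm:seq}
In any metric space, a $3$-approximate solution to RMC or RKC can be computed deterministically in time $O(nk(z+1)+\poly(k,z))$.
\end{theorem}
\begin{proof}
If $n\le(k+1)(z+1)$, use Corollary~\ref{cor:off}. Otherwise, for $i=1,\dots,z+1$, let $G^i$ be the first $k+1$ points of a farthest-first traversal \cite{Gon} of $V\setminus\bigcup_{j<i}G^j$. Let $W=\bigcup_iG^i$. To \emph{test} a radius $r$, let $Q^i$ be the longest separated prefix of $G^i$. If $Q^i\ne G^i$, the next point of the traversal is within $2r$ of $Q^i$, and hence so is every point outside $W$. For each such $i$ the coreset defined above is exact, and we run \Solve{} on it.

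Let $r'$ be the largest distance $d(w,v)\le r^*$ with $w\in W$ and $v\in V$. Let $S^*$ be optimal with $|S^*|\le k$. For every $r\ge r'$, all but $z$ points of $W$ are within $r$ of $S^*$. Some $G^i$ contains none of the exceptions. Two of its points share a center, so $Q^i\ne G^i$, and $S^*$ is a witness. Thus the test succeeds for all $r\ge r'$, and a binary search over the distances $d(w,v)$ finds a solution of cost at most $3r'\le3r^*$.

The search keeps a list of pairs $(w,v)$ and tests their median distance $r$. After a success it deletes the pairs at distance at least $r$. After a failure it deletes those at distance at most $r$, merging each such $v$ into a running set of representatives for $w$. The sets $\rep(B(w,r))$ are computed from the running sets and the list. The list halves at every step, so the total time is $O(n|W|+\poly(k,z)\log n)$. The bound follows from $a\log n\le a^2+\log^2n$.
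\end{proof}

\section{Coreset-based strategy with additive dependence on $z$}\label{sec:rand}
For RMC, Lemma~\ref{lem:det} multiplies $z$ by one factor $k$ for the clients and by another for their representatives. In this section we remove both. Fix $r$ and $\delta\in(0,1/20]$, and set
\begin{gather*}
Z=z+1,\qquad \Lambda=\lceil k\ln(n+1)+\ln(1/\delta)\rceil,\qquad \kappa=2^{27}k^{12},\\
t=\kappa^2\Lambda,\qquad g=2\kappa\Lambda,\qquad N=420kt,\qquad h=t/(320k^6).
\end{gather*}
Since $g=2t/\kappa$ and $2^{27}>5040\cdot25600$, we have
\begin{equation}\label{eq:par}
3g\le t/(40k^4),\qquad 2g\le kh,\qquad 6gN\le4kh^2.
\end{equation}
Until Theorem~\ref{thm:rand} we assume $Z\ge t$. For a good $r$, the \emph{fringe} $A$ is the set of outliers within $3r$ of $S^*$. It is \emph{small} if $|A|\le Z/(20k^4)$, and \emph{large} otherwise. We build one coreset for each case.

Both use the procedure $\Net(p)$, a threshold version of Meyerson's random opening rule \cite{Mey}. It marks each client independently with probability $p$ and scans $C$ in a fixed order. A client is \emph{exposed} if on arrival it is farther than $2r$ from the current pivots. An exposed client becomes a pivot if it is marked. A client is \emph{loose} if it is farther than $2r$ from the final pivots. Loose clients are exposed.

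\begin{lemma}\label{lem:net}
If $r$ is good, then in expectation $\Net(p)$ has at most $k/p$ exposed inliers and at most $k+pz$ pivots. For every $r$, if the scan is stopped on reaching $j$ pivots, the expected number of exposed clients is at most $j/p$.
\end{lemma}
\begin{proof}
Whether a client is reached and exposed depends only on earlier marks. So its probability of being a pivot is $p$ times its probability of being exposed. For a good $r$ there are at most $k$ inlier pivots, and at most $pz$ outliers are marked in expectation. All claims follow by summing over clients.
\end{proof}

\subsection{Small fringe}
Let $p_1=k^4/Z$, $\tau=20Z/k^3$ and $\beta=\lceil(k+2)\tau\rceil$. Run $\Net(p_1)$, storing the exposed clients. Give up if there are more than $z+\tau$ of them, or more than $40k^4$ pivots. Let $Q_1$ be the pivots and $L_1$ the loose clients. Every client outside $L_1$ is counted at a pivot within $2r$, on arrival if it is not exposed and at the end of the scan otherwise. We use these counts, truncated at $Z$, as the multiplicities of the pivots. With unit multiplicities on $L_1$ and $b=z$, the coreset is exact.

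For RKC, let $T=\bigcup_{w\in Q_1\cup L_1}\rep(B(w,r))$, which has size $O(Z)$.

For RMC, $T$ consists of the sets $\rep(B(q,r))$ for $q\in Q_1$ and of \emph{buckets} $T_w\subseteq B(w,r)$ for $w\in L_1$, built in one scan of $V$ as follows. The \emph{score} $\sigma(f)$ of a point $f$ is the number of clients of $L_1$ within $r$ of $f$. A \emph{greedy basis} of a set is a basis chosen greedily by nonincreasing score. Every point $f$ of the set is spanned by the basis elements of score at least $\sigma(f)$. The buckets start empty. When $f$ is read, for each $w\in L_1$ within $r$ of $f$ we replace $T_w$ by a greedy basis of $T_w+f$. Whenever more than $k(\beta+1)$ buckets are nonempty, we perform a \emph{purge} in $\beta+1$ stages. A stage computes a greedy basis of the union of the buckets not yet selected in this purge and, for each basis element, selects one of these buckets that contains it. After the last stage, all unselected buckets are emptied.

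At most $k(\beta+1)$ buckets survive a purge, so the buckets always occupy $O(k^2\beta)=O(Z)$ memory. For $U\subseteq L_1$, let $T(U,j)$ be the set of points of score at least $j$ in the buckets $T_w$ with $w\notin U$.

\begin{lemma}\label{lem:bucket}
At the end of the scan, for every $o\in V$ and every $w\in L_1$ within $r$ of $o$, at least one of the following conditions holds:
\begin{description}
\item[C1] $T_w$ spans $o$;
\item[C2] $T(U,\sigma(o))$ spans $o$ for every $U\subseteq L_1$ with $|U|\le\beta$.
\end{description}
\end{lemma}
\begin{proof}
Fix $U$ with $|U|\le\beta$, and consider a purge. Its stages select disjoint families of buckets, so one stage selects no bucket indexed by $U$. Every point $f$ of an emptied bucket was available at that stage. Hence, after the purge, $T(U,\sigma(f))$ spans $f$, whether or not the bucket of $f$ was indexed by $U$. In particular, a purge does not shrink the span of any $T(U,j)$. Neither does a bucket update, by the property of greedy bases.

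Just after $o$ is offered to $T_w$, it is spanned by the points of $T_w$ of score at least $\sigma(o)$. Bucket updates preserve this, so C1 holds unless $T_w$ is later emptied. If it is, then $T(U,\sigma(o))$ spans these points, and hence $o$, from that purge onwards. As $U$ was arbitrary, C2 holds.
\end{proof}

\begin{lemma}\label{lem:small}
If $r$ is good and the fringe is small, then with probability at least $17/20$ the construction does not give up and its coreset has a witness.
\end{lemma}
\begin{proof}
Consider three events: at most $\tau$ inliers are exposed; there are at most $40k^4$ pivots; no client of $A$ is marked. Each fails with probability at most $1/20$, by Lemma~\ref{lem:net}, Markov's inequality and $p_1|A|\le1/20$. Assume all three, so that the construction does not give up.

Define the \emph{loss} of a set of centers as the total multiplicity of the clients of $Q_1\cup L_1$ farther than $r$ from it. An outlier pivot is not in $A$, so it is farther than $3r$ from $S^*$, and all clients counted at it are outliers. Hence $S^*$ has loss at most $z$. For RKC all points are safe, and we are done.

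For RMC we start from $S=S^*$ and replace the unsafe centers one at a time. No point is within $r$ of both a pivot and a loose client. So the centers within $r$ of a pivot are safe. An unsafe center $o$ violates C1 for some loose client, and therefore satisfies C2.

Let $U$ be the set of loose clients within $3r$ of $S^*$ or of an earlier replacement. The former are inliers or belong to $A$, so there are at most $2\tau$ of them. Suppose that each earlier replacement is within $3r$ of at most $\tau$ loose clients. Then $|U|\le(k+2)\tau\le\beta$. By C2 and Lemma~\ref{lem:exch}, there are $w\notin U$ and $f\in T_w$ such that $\sigma(f)\ge\sigma(o)$ and $S-o+f$ is feasible. No loose client is within $r$ of both $f$ and $S$, since this would give $d(w,S)\le3r$ and $w\in U$. So replacing $o$ by $f$ covers $\sigma(f)$ new loose clients, uncovers at most $\sigma(o)$, and does not affect the pivots. The loss does not increase.

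If every replacement is within $3r$ of at most $\tau$ loose clients, the process ends with a feasible set of safe points of loss at most $z$, which is a witness. Otherwise, stop at the first replacement $f$ that is within $3r$ of more than $\tau$ loose clients. Let $S_0=\{f\}$, and let $S'\subseteq S-o+f$ consist of $f$ and the centers of $S^*$ within $r$ of a pivot. This set is feasible, its points are safe, and it covers the same pivots as $S^*$. Moreover, $f$ covers more loose clients at radius $3r$ than $S^*$ does at radius $r$. Hence $(S',S_0)$ is a witness.
\end{proof}

\subsection{Large fringe}
Let $p_0=1/(20Z)$. Run $\Net(p_0)$, with pivots $Q_0$ and loose clients $L_0$. Independently, put each client in a sample $X$ with probability $t/Z$. Store only the pivots and the exposed clients of $X$, giving up if there are more than $k$ of the former or more than $N$ of the latter. At the end of the scan we know $R=X\cap L_0$. The coreset has budget $b=t-g$, the pivots $Q_0$ with multiplicity $b+1$, and the clients $R$ with multiplicity $1$. On this coreset we require \Solve{} to return at most $k$ centers.

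For $a\in R$ let $Y_a=\{v\in R:d(a,v)\le2r\}$, and let $Y_*=\{a\in R:|Y_a|\le h\}$. The set $T$ contains $\rep(B(w,r))$ for all $w\in Q_0\cup R$, so all points are safe. It also contains the representatives of all the sets
\[
\Phi(F,Y,\theta)=\{f\in F: f\text{ is within $3r$ of at least $\theta$ clients of }Y\}.
\]
Here $F$ is $V$ or a ball $B(w,r)$ with $w\in Q_0\cup R$, the set $Y$ is $Y_*$ or some $Y_a$, and $\theta\in\{1,2,4,\dots\}$ is at most $N$. One scan of $V$ computes $T$, and $|T|=O(kN^2\log N)=O(k^{53}\log^3(n/\delta))$.

\begin{lemma}\label{lem:sound}
For every $r$, the probability that \Solve{} returns on this coreset a solution of cost above $3r$ on $C$ is at most $\delta$.
\end{lemma}
\begin{proof}
Fix $S\subseteq V$ with $|S|\le k$ that leaves at least $Z$ clients farther than $3r$. By the Chernoff bound, $X$ contains at most $t-g$ of them with probability at most $e^{-g^2/(2t)}=e^{-2\Lambda}$. There are at most $(n+1)^k$ such sets, so with probability at least $1-\delta$ this happens for none. A returned set is within $r$ of every pivot. Thus all clients farther than $3r$ from it are in $L_0$, and by \eqref{eq:out} at most $t-g$ of them are in $X$.
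\end{proof}

The sample may contain about $t+g$ outliers, which is $2g$ above the budget. The next lemma recovers this excess by changing a single center.

\begin{lemma}\label{lem:gain}
Let $r$ be good and $|R|\le N$. Suppose that some $o\in S^*$ is within $3r$ of at least $8kh$ outliers of $R$. Then there are $o'\in S^*$ and $f\in T$ such that $S^*-o'+f$ is feasible and:
\begin{enumerate}
\item $f$ is within $r$ of every pivot, and within $3r$ of every client of $R$, in the cluster of $o'$;
\item $f$ is within $3r$ of at least $2g$ outliers of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cluster containing a pivot contains no other client of $Q_0\cup R$. Hence, if $w\in Q_0\cup R$ is in the cluster of $o'$, every $f\in B(w,r)$ satisfies Point~1. If there is no such $w$, Point~1 is vacuous.

If some inlier $a\in R$ has at least $2g$ outliers in $Y_a$, let $o'$ be its center and take $f\in\rep(B(a,r))$ from Lemma~\ref{lem:exch}. Both points hold. From now on, assume that there is no such inlier.

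Let $A'$ be the set of outliers of $R$ within $3r$ of $o$, and let $\inl(Y)$ be the number of inliers in $Y$. We claim that $Y_*$ or some $Y_a$ satisfies
\begin{equation}\label{eq:Y}
|Y\cap A'|\ge2(\inl(Y)+2g).
\end{equation}
A cluster that meets $Y_*$ has at most $h$ clients in $R$, so $\inl(Y_*)\le kh$. If $|Y_*\cap A'|\ge4kh$, then $Y_*$ satisfies \eqref{eq:Y} by \eqref{eq:par}. Otherwise more than $4kh$ clients $v\in A'$ have $|Y_v|>h$, and
\[
\sum_{a\in R}|Y_a\cap A'|=\sum_{v\in A'}|Y_v|>4kh^2\ge6gN.
\]
Suppose that no $Y_a$ satisfies \eqref{eq:Y}. An inlier $a$ contributes at most $2g$ to the left-hand side, and an outlier $a$ at most $2\inl(Y_a)+4g$. The sum of $\inl(Y_a)$ over the outliers $a\in R$ counts the inlier--outlier pairs of $R$ at distance at most $2r$, so it is at most $2g\inl(R)$. The left-hand side is thus at most $6g\inl(R)+4g(|R|-\inl(R))\le6gN$, a contradiction.

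Take $Y$ satisfying \eqref{eq:Y}, and a power of two $\theta$ with $\inl(Y)+2g\le\theta\le|Y\cap A'|$. Let $o'=o$. Let $F=B(w,r)$ for some $w\in Q_0\cup R$ in the cluster of $o$, or $F=V$ if there is none. Then $o\in\Phi(F,Y,\theta)$, and Lemma~\ref{lem:exch} exchanges $o$ for some $f\in\rep(\Phi(F,Y,\theta))$. Point~1 holds because $f\in F$. Point~2 holds because at most $\inl(Y)$ of the $\theta$ or more clients of $Y$ within $3r$ of $f$ are inliers.
\end{proof}

\begin{lemma}\label{lem:large}
If $r$ is good and the fringe is large, then with probability at least $4/5$ the construction does not give up and its coreset has a witness of size at most $k$.
\end{lemma}
\begin{proof}
With probability at least $19/20$ no outlier is marked, in which case the pivots are inliers and number at most $k$. By Lemma~\ref{lem:net}, the expected number of exposed clients is at most $z+20kZ\le21kZ$. So with probability at least $19/20$, at most $N$ of them are in $X$. By Chernoff bounds, each of the following statements fails with probability at most $e^{-g^2/(3t)}\le\delta$: $X$ has at most $t+g$ outliers; $|X\cap A|\ge t/(20k^4)-g$. Assume all four events.

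If at least $2g$ clients of $X\cap A$ are outside $L_0$, then $R$ has at most $t-g$ outliers and $S^*$ is a witness. Otherwise $|R\cap A|\ge t/(20k^4)-3g\ge t/(40k^4)$ by \eqref{eq:par}. Some center of $S^*$ is then within $3r$ of at least $t/(40k^5)=8kh$ of these clients. Take $o'$ and $f$ from Lemma~\ref{lem:gain}, and let $S'=S^*-o'+f$ and $S_0=\{f\}$. Every pivot is within $r$ of $S'$. A client of $R$ that is farther than $r$ from $S'$ and farther than $3r$ from $f$ is an outlier, and there are at most $(t+g)-2g=b$ such clients. So $(S',S_0)$ is a witness.
\end{proof}

\begin{theorem}\label{thm:rand}
For every $r$, there is a randomized polynomial-time algorithm that scans $C$ once and then $V$ once, uses memory $O(\min\{\nu k(z+1),\,z+k^{53}\log^3(n/\delta)\})$, and has the following properties:
\begin{description}
\item[P1] it returns a solution of cost above $3r$ on $C$ with probability at most $\delta$;
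\item[P2] if $r$ is good, it returns a solution with probability at least $4/5$.
\end{description}
\end{theorem}
\begin{proof}
If $Z\ge t$, build both coresets and run \Solve{} on each. The first is exact, so Lemma~\ref{lem:sound} gives P1. Lemmas~\ref{lem:small} and~\ref{lem:large} give P2. The memory obeys the second bound.

The first bound follows from Lemma~\ref{lem:det}. For use in MapReduce, we note that the following \emph{plain variant} also attains it. Run $\Net(p_0)$, giving up beyond $420kZ$ exposed clients. Form the exact coreset with all of $L_0$, pivot multiplicities $Z$, and $\rep(B(w,r))$ for every $w\in Q_0\cup L_0$. With probability at least $9/10$ we do not give up and no outlier is marked, and then $S^*$ is a witness.

If $Z<t$, the first bound is at most a constant times the second, so the minimum is attained in all cases.
\end{proof}

\section{Big Data implementations}\label{sec:big}
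We now turn the fixed-radius strategies into MapReduce and Streaming algorithms. We assume $\epsilon\le1/2$ and prove ratio $3+O(\epsilon)$; the stated ratio follows by rescaling $\epsilon$. Let $J=\lceil\log_{1+\epsilon}(118/\epsilon)\rceil+1$ and $\delta=1/(20J)$, and let $s$ be as in \eqref{eq:s}. The memory in Theorem~\ref{thm:rand} is $O(s)$, and $\nu k+z=O(s)$.

\subsection{Guessing the radius}\label{sec:guess}
We use the doubling algorithm of \cite{CCFM}, with counters. It maintains a value $\lambda$, initially $0$, and a set $P$ of at most $k+z$ \emph{proxies} with pairwise distances above $4\lambda$. A new point is counted at a proxy within $4\lambda$ if there is one, and becomes a proxy otherwise. When $|P|=k+z+1$, we set $\lambda$ to half the least distance in $P$, which at least doubles it. We then keep a maximal subset of $P$ with pairwise distances above $4\lambda$, and merge each other counter into a kept proxy within $4\lambda$. Among any $k+z+1$ points, two share an optimal center, so $\lambda\le r^*$. By induction, every point is within $8\lambda$ of its proxy. We will only use the weaker bound $16\lambda$.

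Given the final $\lambda$ and $P$, apply Corollary~\ref{cor:off} with $T=P$ and the uniform matroid of rank $k$. Choosing the proxy of one point of each optimal cluster shows that $\hat r\le2r^*+32\lambda$. We obtain a set $K$ of at most $k$ points and a value $\Gamma=3\hat r+16\lambda\le118r^*$ such that all but $z$ points of $V$ are within $\Gamma$ of $K$. The \emph{guesses} are the at most $J$ integer powers $r$ of $1+\epsilon$ with
\[
\max\{\lambda,\Gamma/118\}\le r<\Gamma/\epsilon.
\]
For each guess $r$ we run a fixed-radius algorithm on clients $C_r$, obtained by moving each point of $V$ by at most $\epsilon r$, independently of all random choices. A solution that it returns is labelled with the bound $(3+\epsilon)r$.

We also compute a \emph{coarse} solution, in the manner of \cite{PPS}. Let $T$ consist of the sets $\rep(B(c,\Gamma))$ for $c\in K$ and of the points farther than $\Gamma$ from $K$, so that $|T|\le\nu k+z$. Exchanging the optimal centers outside $T$ by Lemma~\ref{lem:exch} moves each by at most $2\Gamma$. So some feasible subset of $T$ has cost at most $r^*+3\Gamma$ on $P$. Corollary~\ref{cor:off} gives a value $\tilde r\le r^*+3\Gamma$ and a solution of cost at most $3\tilde r+\Gamma\le3r^*+10\Gamma$ on $V$. We label it with $3\tilde r+\Gamma$. The output is the solution with the least label.

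\begin{lemma}\label{lem:guess}
The output is $(3+O(\epsilon))$-approximate. This holds always if the fixed-radius algorithm is that of Lemma~\ref{lem:det}, and with probability at least $3/4$ if it is that of Theorem~\ref{thm:rand}.
\end{lemma}
\begin{proof}
Except with probability $J\delta=1/20$, every label bounds the cost of its solution on $V$. If $r^*=0$, then $\Gamma=0$ and the coarse label is zero. Otherwise let $r^\circ$ be the least power of $1+\epsilon$ that is at least $r^*/(1-\epsilon)$. If $r^\circ\ge\Gamma/\epsilon$, the coarse label is at most $3r^*+10\epsilon r^\circ$. If not, $r^\circ$ is a guess, and it is good because $r^*+\epsilon r^\circ\le r^\circ$. It then yields the label $(3+\epsilon)r^\circ$, except with probability $1/5$. With Lemma~\ref{lem:det}, neither exception occurs.
\end{proof}

\subsection{MapReduce implementation}
A MapReduce computation alternates local work by \emph{reducers} with a redistribution of the data. As in \cite{PPS}, ${\cal M}_L$ is the memory of one reducer and ${\cal M}_A$ is the aggregate memory. Assume $Js\le n$ and let $\mu=\sqrt{nJs}$. Split $V$ evenly among $\ell=\lceil n/\mu\rceil$ reducers, which keep their parts between rounds. Since $\ell\mu=O(n)$, we can broadcast $O(\mu)$ words in each round. Also, $\ell Js=O(\mu)$.

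All guesses use $C_r=V$, and they share the marks and the sample $X$. We simulate $\Net(p)$ by sampling and pruning \cite{KMVV}. Let $\pi=\min\{p,\mu/n\}$, and declare each point \emph{early} independently with probability $\pi/p$. The net scans the early points first and the others afterwards, each group in input order. This order is independent of the marks and of $X$, and the two coresets were analyzed separately, so Section~\ref{sec:rand} applies. The set $Q^e$ of early pivots is distributed as the output of $\Net(\pi)$ in input order. The rounds are as follows.

\begin{enumerate}
\item Each reducer runs the doubling algorithm on its part. It broadcasts the result and its marked early points.
\item Each reducer runs the doubling algorithm on the union of the proxies, with their counters, and lets $\lambda$ be the largest value from all the runs. Then $\lambda\le r^*$, and each point is within $16\lambda$ of its final proxy. The reducer computes $K$, $\Gamma$, the guesses, and $Q^e$ for every net, giving up on a net if $|Q^e|>100(k+\pi z)$. For each remaining net it broadcasts its counts at the pivots and its points farther than $2r$ from $Q^e$, with their random bits. For the large-fringe coreset with $\pi=p_0$, the set $Q^e$ is final, and only points of $X$ are sent.
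\item Each reducer completes the nets, applying the size limits to the final sets of pivots and retained clients. It then builds the sets $T$ of all the coresets, and that of the coarse solution, on its own part of $V$.
\item One reducer receives the coresets, takes the union of the $\ell$ versions of each set $T$, and computes the output.
\end{enumerate}

\begin{theorem}\label{thm:mr}
Let $Js\le n$. In any metric space, there is a 4-round polynomial-time MapReduce algorithm with ${\cal M}_A=O(n)$ and ${\cal M}_L=O(\sqrt{nJs})$ that computes a $(3+\epsilon)$-approximate solution to RMC or RKC with probability at least $2/3$.
\end{theorem}
\begin{proof}
The union of the local representatives of a set $\Phi$ lies in $\Phi$ and represents all its points. Conditions C1 and C2 are also preserved by taking unions of buckets. These are the only properties of $T$ used in the analysis. The final sets of retained clients consist of exposed clients, so applying the limits to them cannot add failures. By Lemma~\ref{lem:net} and Markov's inequality, Round~2 gives up on a net of the guess $r^\circ$ with probability at most $2/100$.

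The proxies, the counts and the sets $T$ take $O(\ell Js)=O(\mu)$ words. For each rate, the expected number of marked early points is $\pi n\le\mu$. By the last part of Lemma~\ref{lem:net}, the expected number of points farther than $2r$ from $Q^e$, counted as zero if we give up, is $O(z+k/\pi)$. If $\pi=\mu/n$, this is $O(z+k\mu/(Js))=O(\mu/J)$. If $\pi=p_1$, it is $O(Z)$. If $\pi=p_0$, it is $O(kZ)$; this is $O(s)$ in the plain variant, while for the large-fringe coreset only $O(N)$ of these points are sent in expectation. Since $s\le\mu/J$, the expected volume over all guesses is $O(\mu)$. We abort if it exceeds a sufficiently large multiple of $\mu$, which has probability at most $1/100$. With Lemma~\ref{lem:guess}, the total failure probability is at most $1/4+3/100<1/3$.
\end{proof}

\subsection{Streaming implementation}
A Streaming algorithm reads $V$ in an arbitrary fixed order and is measured by its passes and working memory. The guesses are known only after the first pass, so we start the fixed-radius algorithms lazily, following \cite{Guha,MK}.

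During the first pass we run the doubling algorithm, together with the client scan for each power $r$ of $1+\epsilon$ in the current range $[\lambda,16\lambda/\epsilon)$. When $\lambda$ increases, the scans that leave the range are deleted. A radius $r$ that enters the range satisfies $16\lambda\le\epsilon r$ for the old value of $\lambda$. We start its scan by feeding it the proxies as they were before the merge, each repeated according to its counter. Later points are fed unchanged. At the end of the pass, each guess that is not running satisfies $16\lambda\le\epsilon r$, and is fed the final proxies in the same way. Thus each $C_r$ is a deterministic sequence in which every point has moved by at most $\epsilon r$.

The second pass builds the sets $T$ for all the guesses and for the coarse solution. At most $J$ fixed-radius algorithms are active at any time. Lemmas~\ref{lem:det} and~\ref{lem:guess} and Theorem~\ref{thm:rand} now give our main result.

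\begin{theorem}\label{thm:str}
In any metric space, given $n$, $k$ and $z$, a $(3+\epsilon)$-approximate solution to RMC or RKC can be computed in two passes and polynomial time
\begin{enumerate}
\item with probability at least $3/4$, using working memory $O\bigl(\epsilon^{-1}\log(2/\epsilon)\,(z+k^{53}\log^3(n/\epsilon))\bigr)$;
\item deterministically, using working memory $O\bigl(\epsilon^{-1}\log(2/\epsilon)\,\nu k(z+1)\bigr)$.
\end{enumerate}
Both bounds include the computation that follows the second pass.
\end{theorem}

\subsection{Streaming lower bounds}
The next two results hold on the real line, for points that can be encoded in $O(\log n)$ bits, and for any finite approximation ratio. The algorithm must end with the coordinates of its centers in memory. The first result is a standard reduction.

\begin{proposition}\label{prop:z}
A $p$-pass algorithm for RMC or RKC with success probability $2/3$ needs $\Omega(z/p)$ bits of memory, even for $k=1$.
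\end{proposition}
\begin{proof}
Let $z$ be even. Two players hold sets of $z/2+1$ integers each, from a universe of size $O(z)$, and stream them in turn. The nonempty feasible sets are the singletons. A center has cost zero exactly when its position belongs to both sets. So the players can decide disjointness by exchanging $O(p)$ memory states, and this requires $\Omega(z)$ bits \cite{Raz}.
\end{proof}

Let $k_{\min}$ denote the size of a smallest optimal solution of an RKC instance.

\begin{theorem}\label{thm:lb}
Consider an algorithm for RKC with $z=0$ that knows $n$ but no bound on $k_{\min}$. Suppose that it makes at most $p$ passes, succeeds with probability at least $1/2$, and never uses more than $\psi(k_{\min})$ bits. Let $a\ge1$ be constant. If $\psi(k)=\lceil(k\log n)^a\rceil$, then $p=\Omega(\log\log n)$. If $\psi(k)=\lceil k\log^an\rceil$, then $p=\Omega(\log n/\log\log n)$.
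\end{theorem}
\begin{proof}
Let $n=2n'+1$. For $x,y\in\{0,1\}^{n'}$, the stream $I(x,y)$ has two halves. The first consists of the points $u_i=2^{-2i-x_i}$, $1\le i\le n'$, of weight $1$. The second consists of $v_0=2$ and the points $v_i=2^{-2i-y_i}$, all of weight $1/(n'+1)$. A feasible set containing some $u_i$ is a singleton and has cost at least $7/4$. Hence $\{v_0,\dots,v_{n'}\}$ is optimal. If $x=y$, it is the only solution of cost zero, and it determines $x$.

If $x_i\ne y_i$, then $k_{\min}\le i+2$. This is trivial for $i=n'$, so let $i<n'$. No $v_j$ is closer than $u_i/2$ to $u_i$, so $r^*\ge2^{-2i-2}$. All points of index above $i$ are within $2^{-2i-2}$ of $v_{i+1}$. All other points are closer to $v_{i+1}$ than to any later $v_j$. Thus $\{v_0,\dots,v_{i+1}\}$ is optimal.

Fix the random bits so that the algorithm succeeds on $I(x,x)$ for all $x$ in a set $X_0$ of size at least $2^{n'-1}$. Record the memory state after each of the $2p$ half-passes. Let $c_0=1$ and $c_{j+1}=c_j+\psi(c_j+3)+1$, and suppose that $c_{2p}<n'$. We construct sets $X_j\subseteq X_0$ with $|X_j|\ge2^{n'-c_j}$ such that the first $j$ states on $I(x,x)$ are the same for all $x\in X_j$.

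Given $X_j$ and $x\in X_j$, the size of $X_j$ implies that some $y\in X_j$ differs from $x$ within the first $c_j+1$ positions. By induction over the half-passes, the first $j$ states on $I(x,y)$ and on $I(y,x)$ are the common ones. In one of these two instances, the next half is determined by $x$, so the next state equals that on $I(x,x)$. That instance has $k_{\min}\le c_j+3$, so this state has at most $\psi(c_j+3)$ bits. There are fewer than $2^{\psi(c_j+3)+1}$ such states, and the most frequent one defines $X_{j+1}$.

The set $X_{2p}$ contains two strings with the same final state, although that state determines the string. Hence $c_{2p}\ge n'$. For the first choice of $\psi$ we have $\log c_j\le2^{O(j)}\log\log n$, and for the second $c_j\le(\log n)^{O(j)}$. The bounds follow.
\end{proof}

In particular, on the line, the worst-case number of passes of the RKC algorithm of \cite{PPS} is within a factor $O(\log\log n)$ of the best possible for its memory.

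\section{Concluding remarks}\label{sec:concl}
Ratio $3+\epsilon$ for RMC and RKC requires neither bounded dimension nor a product of $k$ and $z$ in the memory, once a second pass is allowed. The main question left open is the true size of the additive term. In particular, we do not know whether, for fixed $\epsilon$, two passes and memory $O(k^2+z)$ for RMC, or $O(k+z)$ for RKC, suffice in every metric space. It would also be interesting to obtain the additive bound deterministically, and to reduce the number of MapReduce rounds.

\end{document}
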